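\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.25in]{geometry}
\usepackage{algorithm}
\usepackage{algpseudocode}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Sort}{\operatorname{Sort}}

\begin{document}

\title[A Short Proof of the Fast Ordering Rate]{A Short Proof of the Fast Ordering Rate for Graphons With Boundary Decay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a random graph on $n$ vertices sampled from a Robinson graphon that vanishes like a power $\alpha\in(0,1)$ at the boundary of its support. The main theorem of Janssen, Lin and Smith \cite{JLS26} states that a coarse ordering of a subsample can be efficiently refined to an ordering of all vertices with error rate $n^{-1/(1+\alpha)+\epsilon}$. We give a short proof of this rate, using a simplified refinement algorithm. Each pair of vertices is compared by a majority vote among a few of their outermost neighbors. The votes have a constant bias at every scale, so each round halves the error. The argument also replaces $n^{\epsilon}$ by a power of $\log(n)$, needs only constant precision from the coarse ordering, and does not require $\alpha$ to be known.
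\end{abstract}

\maketitle

\section{Introduction}

This paper concerns \emph{seriation}, the task of putting objects in order when all we know is that nearby objects tend to be similar. We work with the graphon model of this task. Given a symmetric measurable function $w:[0,1]^2\to[0,1]$, called a \emph{graphon}, a random graph $G\sim w$ on $V=\{1,\dots,n\}$ is built in two steps:
\begin{enumerate}
\item Draw independent uniform \emph{latent positions} $U_1,\dots,U_n\in[0,1]$.
\item Given the positions, join each pair $i\ne j$ independently with probability $w(U_i,U_j)$.
\end{enumerate}
The order leaves a trace in $G$ when $w$ is \emph{Robinson} \cite{CGH15}, meaning that
\begin{equation}\label{eq:robinson}
w(x,z)\le\min\{w(x,y),\,w(y,z)\}\qquad\text{whenever }x<y<z.
\end{equation}
We observe $G$ and wish to recover the ranks $\sigma_{true}(i)=|\{j:U_j\le U_i\}|$. The graph cannot tell left from right, so the reversed ranks $\sigma_{rev}=n+1-\sigma_{true}$ are an equally good answer.

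\subsection{Main Contributions}

We consider the graphons of \cite{JLS26}, which are described in Assumption~\ref{as:decay}. An example to keep in mind is
\[
w(x,y)=\max\{0,\rho-|x-y|\}^{\alpha},\qquad 0<\alpha<1,\quad 0<\rho<1/2.
\]

\begin{defn}[Ordering Error]
The \emph{error} of a permutation $\sigma$ of $V$ is
\[
\mathfrak D=\min\Big\{\max_i|\sigma(i)-\sigma_{true}(i)|,\ \max_i|\sigma(i)-\sigma_{rev}(i)|\Big\}.
\]
\end{defn}

Theorem~3.13 of \cite{JLS26} assumes that a coarse algorithm orders a random subsample, with no mistakes between vertices at latent distance $n^{-\gamma}$ or more, for some $\gamma>0$. It concludes that a polynomial-time refinement reaches $\mathfrak D=O(n^{\alpha/(1+\alpha)+2\delta})$ for any fixed $\delta>0$. We prove the following stronger statement, whose precise form is given in Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\begin{theorem}\label{thm:informal}
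Let $w$ be a Robinson graphon satisfying Assumption~\ref{as:decay} with decay rate $\alpha$, and let $G\sim w$. Suppose that a coarse algorithm orders a subsample of between $\log(n)^2$ and $n/2$ vertices, with no mistakes between vertices at latent distance $d_0$ or more, where $d_0>0$ is a constant determined by $w$. Then with high probability Algorithm~\ref{alg:main} returns an ordering of $V$ with
\[
\frac{\mathfrak D}{n}=O\bigg(\Big(\frac{\log(n)^2}{n}\Big)^{\frac1{1+\alpha}}\bigg).
\]
\end{theorem}

The proof rests on the scale invariance of $z^\alpha$: decreasing $z$ by a fixed fraction decreases $z^\alpha$ by a fixed fraction, however small $z$ is. Suppose we can find neighbors of $i$ or $j$ that lie within $O(d)$ of the boundary of the support. If $U_i$ and $U_j$ differ by a fixed fraction of $d$, then each such neighbor favors the correct order by a constant margin. We therefore ask each round only to halve the error, and a majority vote is enough for that.

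\subsection{Related Work}

The closest works are \cite{JS22} and \cite{JLS26}. Janssen and Smith \cite{JS22} refined a coarse ordering over a sequence of growing samples, using fresh edges in each round, and obtained $\mathfrak D\le n^\epsilon$ for graphons that jump to zero. That is the case $\alpha=0$, which lies outside Assumption~\ref{as:decay}. Janssen, Lin and Smith \cite{JLS26} treat $0<\alpha<1$. We take from these papers both the multi-round scheme and the idea of comparing two vertices through their highest and lowest ranked neighbors.

The argument of \cite{JLS26} gains a power of $n$ in each round. To do so it splits each comparison into a signal and a noise term, estimates these against their population versions, and tunes three parameters per round using $\alpha$. It then analyzes a second comparison rule for previously seen vertices, and solves a recurrence for the exponents. None of these steps occurs here, and Assumption~2.4 of \cite{JLS26} is not used.

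The theorem of \cite{JLS26} is phrased as a guarantee for their Algorithm~2. We prove that guarantee, from the same input and hypotheses, for the simpler Algorithm~\ref{alg:main} below. We make no claim about their particular tuning.\footnote{The parameters in \cite[Equation (3.6)]{JLS26} satisfy $C_2^2\le C_1$, while the proof of Lemma~3.5 there uses $C_2/2\ge\sqrt{C_1}\log(n)$. That tuning therefore appears to need adjustment.} We also do not revisit their applications to estimation and testing.

Sorting by the number of pairwise wins is classical. Our Lemma~\ref{lem:sort} and its proof are taken from Ajtai, Feldman, Hassidim and Nelson \cite[Theorem 3.1]{AFHN15}. Refining a preliminary ordering with sample splitting also appears in \cite{NS21,IGV24}. The latter paper attains the minimax rate $\sqrt{\log(n)/n}$ for bi-Lipschitz Robinson matrices, a class that excludes the steep boundaries used here.

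\subsection{Guide to Paper}

Section~\ref{sec:notation} contains the notation and the assumption on $w$. Section~\ref{sec:ordering} contains the algorithm and the whole proof.

\section{Notation}\label{sec:notation}

\subsection{General Notation}

We write $A$ for the adjacency matrix of $G$ and $U=(U_1,\dots,U_n)$. Discarding a null event, we assume that the $U_i$ are distinct and lie in $(0,1)$. An \emph{ordering} of $S\subseteq V$ is a bijection $S\to\{1,\dots,|S|\}$.

\begin{defn}[Precision]
An ordering $\tau$ of $S$ is \emph{$d$-precise} if $\tau(i)<\tau(j)$ for all $i,j\in S$ with $U_j-U_i\ge d$.
\end{defn}

As in \cite{JS22,JLS26}, an event holds \emph{with extreme probability} (w.e.p.) if it fails with probability at most $n^{-c_1\log(n)^{c_2}}$ for some $c_1,c_2>0$ and all large $n$.

The only outside results we use are the Chernoff and Hoeffding inequalities. If $X$ is binomial with mean $\mu$, then \cite[Theorems 4.4 and 4.5]{MU05}
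\begin{equation}\label{eq:chernoff}
\mathbb P[X\le\mu/2]\le e^{-\mu/8},\qquad \mathbb P[X\ge2\mu]\le e^{-\mu/3}.
\end{equation}
If $X$ is a sum of at most $b$ independent variables with values in $[-1,1]$, then \cite[Theorem 2]{Hoe63}
\begin{equation}\label{eq:hoeffding}
\mathbb P[X\le\mathbb EX-a]\le e^{-a^2/(2b)}\qquad\text{for }a>0.
\end{equation}

\subsection{Main Assumptions}

Fix a Robinson graphon $w$. Let $\ell(x)$ and $r(x)$ be the infimum and supremum of $\{u:w(x,u)>0\}$, and put
\[
\Delta_h(z)=z^\alpha-\max\{0,z-h\}^\alpha .
\]
The following is Assumption~2.3 of \cite{JLS26}, with $M$ the larger of the two constants $M_0,M_1$ used there.

\begin{assumption}[Decay Rate]\label{as:decay}
There are $\alpha\in(0,1)$, $\rho\in(0,1/2)$ and $M\ge1$ with the following properties, where $a\asymp b$ stands for $M^{-1}b\le a\le Mb$.
\begin{enumerate}
\item If $y\le1-\rho$, then $r(y)\ge y+\rho$, and $w(y,r(y)-z)\asymp z^\alpha$ for $0\le z\le r(y)-y$.
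\item If $x\ge\rho$, then $\ell(x)\le x-\rho$, and $w(x,\ell(x)+z)\asymp z^\alpha$ for $0\le z\le x-\ell(x)$.
\item For $y,z$ as in (1) and $0<y-x<1-\rho$,
\[
w(y,r(y)-z)-w(x,r(y)-z)\asymp\Delta_{y-x}(z).
\]
\item For $x,z$ as in (2) and $0<y-x<1-\rho$,
\[
w(x,\ell(x)+z)-w(y,\ell(x)+z)\asymp\Delta_{y-x}(z).
\]
\end{enumerate}
\end{assumption}

Replacing $w(x,y)$ by $w(1-x,1-y)$ and each $U_i$ by $1-U_i$ leaves $G$ unchanged and preserves the assumption. We call this \emph{reflection}. We also note that
\begin{equation}\label{eq:rone}
r(y)=1\qquad\text{for }1-\rho\le y<1,
\end{equation}
because $w(y,u)\ge w(1-\rho,u)>0$ for $y<u<1$, by \eqref{eq:robinson} and part (1).

\section{Ordering Algorithm}\label{sec:ordering}

From now on $w$ satisfies Assumption~\ref{as:decay} and $G\sim w$. We state the algorithm in Section~\ref{sec:alg}, show in Section~\ref{sec:one} that a round halves the error, and chain the rounds together in Section~\ref{sec:many}.

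\subsection{Main Ordering Algorithm}\label{sec:alg}

If $U_i<U_j$, then the rightmost neighbors of the pair should tend to belong to $j$, and the leftmost ones to $i$. We let these neighbors vote.

Fix an integer $m\ge1$. Let $\tau$ be an ordering of a set $S$, and let $i,j\notin S$ be distinct. Write $N$ for the set of vertices of $S$ adjacent to at least one of $i,j$. Let $R$ and $L$ consist of the $m$ highest and the $m$ lowest members of $N$ under $\tau$, with $R=L=N$ if $|N|<m$. The result of the vote is
\begin{equation}\label{eq:vote}
T_\tau(i,j)=\sum_{k\in R}(A_{jk}-A_{ik})+\sum_{k\in L}(A_{ik}-A_{jk}).
\end{equation}
This is antisymmetric in $i,j$. For any antisymmetric function $T$ on pairs from a set $W$, we say that $j$ \emph{beats} $i$ if $T(i,j)>0$. We write $\Sort(W,T)$ for the ordering of $W$ by increasing number of vertices beaten, with ties broken by label.

Algorithm~\ref{alg:main} passes through disjoint blocks of doubling size, using each block to sort the next. It then uses the last few blocks to sort all of $V$.

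\begin{algorithm}[ht]
\caption{Error-Halving}\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{parameters:} Positive integers $m$ and $s\le n/128$.
\Statex \textbf{input:} The graph $G$, and an ordering $\sigma_0$ of a set $V_0$ with $s\le|V_0|\le n/2$.
\Statex \textbf{output:} An ordering $\sigma$ of $V$.
\State Set $K=\lfloor\log_2(n/(4s))\rfloor$. Using only the labels, choose disjoint sets $V_1,\dots,V_K\subseteq V\setminus V_0$ with $|V_t|=2^ts$.
\State For $t=0,\dots,K-1$, set $\sigma_{t+1}=\Sort(V_{t+1},T_{\sigma_t})$.
\State For distinct $i,j\in V$, take the largest $t\le K$ with $i,j\notin V_{t-1}\cup V_t$, and set $T(i,j)=T_{\sigma_t}(i,j)$.
\State Return $\sigma=\Sort(V,T)$.
\end{algorithmic}
\end{algorithm}

The blocks in Step~1 exist because their total size is less than $2^{K+1}s\le n/2$. In Step~3, each of $i,j$ rules out at most two values of $t$. Since $K\ge5$, the chosen index satisfies $t\ge K-4\ge1$. The running time is $O(n^2m)$: once the $m$ highest and lowest neighbors of every vertex in a block have been listed, each vote takes time $O(m)$.

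\subsection{One-Step Analysis}\label{sec:one}

Suppose that $\tau$ is $d$-precise and that $U_j-U_i\ge d/4$. The vote succeeds for two reasons.
\begin{itemize}
\item \textbf{The voters are near the boundary.} If $|S|d^{1+\alpha}$ is a large multiple of $m$, then $j$ has $m$ neighbors within $2d$ of $r(U_j)$. This forces all of $R$ to lie within $3d$ of $r(U_j)$, and similarly for $L$.
\item \textbf{Voters near the boundary are biased.} On at least one side, their probabilities of being joined to $i$ and to $j$ differ by a constant factor. The other side may be cut off by an end of $[0,1]$, but it does little harm.
\end{itemize}
Sorting by wins then loses a factor of two, which leaves precision $d/2$.

\subsubsection{Deferred Estimates}

We prove these claims with the constants
\begin{equation}\label{eq:constants}
\kappa=\frac{\alpha}{60M^2},\qquad d_0=\min\Big\{\frac\rho6\Big(\frac{\kappa}{M^2}\Big)^{1/\alpha},\ \frac12-\rho\Big\},
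\end{equation}
which appear only in the analysis. Note that $3d_0\le\rho/2$. The first lemma is deterministic and contains everything we need to know about $w$.

\begin{lemma}\label{lem:ratio}
Let $0<d\le d_0$ and $0<x<y<1$, and let $u\in[r(y)-3d,1]$ with $u\ne y$. Then:
\begin{enumerate}
\item[(a)] $w(x,u)\le(1+\kappa)\,w(y,u)$.
\item[(b)] If $x\le1/2$ and $y-x\ge d/4$, then $w(x,u)\le(1-4\kappa)\,w(y,u)$.
\item[(c)] If $u\le r(y)-d$, then $w(y,u)\ge d^\alpha/(2M)$.
\end{enumerate}
\end{lemma}

\begin{proof}
The numbers (1)--(4) refer to the parts of Assumption~\ref{as:decay}.

(a) For $u>y$ this follows from \eqref{eq:robinson}, so let $u<y$. Then $r(y)<y+\rho$, so $y>1-\rho$ by (1), and \eqref{eq:rone} gives $u\ge1-3d$. Put $a=\min\{x,u\}$ and $b=\max\{x,u\}$, so that $\rho\le1-3d\le b<y$. We have
\[
w(x,u)=w(b,a)\le w(y,a)+M(3d)^\alpha\le w(y,u)+M(3d)^\alpha .
\]
The first inequality is trivial if $a<\ell(b)$. Otherwise it follows from (4) for the pair $b<y$, since $\Delta_h(z)\le h^\alpha$. The second inequality is \eqref{eq:robinson}. By (2), $u-\ell(y)\ge\rho-3d\ge\rho/2$ and hence $w(y,u)\ge M^{-1}(\rho/2)^\alpha$. The choice of $d_0$ now gives $M(3d)^\alpha\le\kappa\,w(y,u)$.

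For the other two parts, put $y'=\min\{y,1-\rho\}$ and $z=r(y)-u\le3d$. Then $r(y')=r(y)$ by \eqref{eq:rone}, so $u>y'$ by (1). Part (a) gives
\begin{equation}\label{eq:transfer}
w(y',u)\le(1+\kappa)\,w(y,u).
\end{equation}

(b) Since $1-\rho-x\ge d_0$, we have $y'-x\ge d/4\ge z/12$. If $z<0$, then $w(x,u)\le w(y',u)=0$ and we are done. Otherwise (3) and (1) give
\[
w(y',u)-w(x,u)\ge\frac{1-(11/12)^\alpha}{M}\,z^\alpha\ge\frac{\alpha z^\alpha}{12M}\ge5\kappa\,w(y',u).
\]
Now apply \eqref{eq:transfer} and $(1-5\kappa)(1+\kappa)\le1-4\kappa$.

(c) Here $z\ge d$, so $w(y',u)\ge d^\alpha/M$ by (1). Now apply \eqref{eq:transfer}.
\end{proof}

\begin{lemma}\label{lem:vote}
Fix $0<d\le d_0$, a set $S\subset V$ with $|S|\,d^{1+\alpha}\ge4Mm$, and distinct $i,j\notin S$. Let $\tau$ be a random ordering of $S$ which, given $U$, is independent of $(A_{ik},A_{jk})_{k\in S}$. Then
\[
\mathbb P\big[\tau\text{ is $d$-precise},\ U_j-U_i\ge d/4,\ T_\tau(i,j)\le0\big]\le3e^{-\kappa^2m/4}.
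\]
\end{lemma}

\begin{proof}
Condition throughout on $U_i=x$ and $U_j=y$, where $y-x\ge d/4$. Let $\mathcal E$ be the event that $N$ has at least $m$ members with $U_k\ge r(y)-2d$ and at least $m$ members with $U_k\le\ell(x)+2d$. By Lemma~\ref{lem:ratio}(c), each $k\in S$ independently has probability at least $d^{1+\alpha}/(2M)$ of being a neighbor of $j$ with $U_k\in[r(y)-2d,r(y)-d]$. The number of such $k$ is thus binomial with mean at least $2m$. By \eqref{eq:chernoff} and reflection, $\mathcal E$ fails with probability at most $2e^{-m/4}$.

Now condition on $U$, $\tau$ and $N$. These determine $R$, $L$ and whether $\mathcal E$ holds. The pairs $(A_{ik},A_{jk})$ with $k\in N$ remain independent, each being conditioned only to differ from $(0,0)$. Suppose that $\mathcal E$ holds and that $\tau$ is $d$-precise. Then $|R|=|L|=m$. Moreover, every $k\in R$ has $U_k>r(y)-3d$, since otherwise $m$ members of $N$ would be ranked above it.

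Fix $k\in R$, and put $p=w(x,U_k)$ and $q=w(y,U_k)$. The vote $A_{jk}-A_{ik}$ has conditional mean
\[
\frac{q-p}{p+q-pq},
\]
where the denominator is positive and lies between $q$ and $p+q$. By Lemma~\ref{lem:ratio}(a), this mean is at least $-\kappa$. By Lemma~\ref{lem:ratio}(b), it is at least $2\kappa$ if $x\le1/2$. By reflection, the vote $A_{ik}-A_{jk}$ of each $k\in L$ has mean at least $-\kappa$, and at least $2\kappa$ if $y\ge1/2$.

Since $x\le1/2$ or $y\ge1/2$, the conditional mean of
\[
T_\tau(i,j)=\sum_{k\in R\cup L}(\mathbf 1_{k\in R}-\mathbf 1_{k\in L})(A_{jk}-A_{ik})
\]
is at least $2\kappa m-\kappa m=\kappa m$. The sum has at most $2m$ independent terms in $[-1,1]$. By \eqref{eq:hoeffding}, it is nonpositive with probability at most $e^{-\kappa^2m/4}$. Adding the probability that $\mathcal E$ fails proves the lemma.
\end{proof}

\begin{lemma}[\cite{AFHN15}]\label{lem:sort}
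Let $T$ be antisymmetric on pairs from $W$, and suppose that $j$ beats $i$ whenever $U_j-U_i\ge h$. Then $\Sort(W,T)$ is $2h$-precise.
\end{lemma}

\begin{proof}
Let $U_j-U_i\ge2h$. If $i$ beats $k$, then $k$ does not beat $i$, so $U_k<U_i+h\le U_j-h$, and therefore $j$ beats $k$. As $j$ also beats $i$, it has strictly more wins than $i$.
\end{proof}

\subsection{Multistep Analysis}\label{sec:many}

The blocks double in size, so we can keep $|S|\,d^{1+\alpha}$ constant while shrinking $d$ by the factor $2^{1/(1+\alpha)}<2$ in each round. This gives the main theorem.

\begin{theorem}\label{thm:main}
Let $\kappa,d_0$ be as in \eqref{eq:constants}, and let $4Md_0^{-(1+\alpha)}m\le s\le n/128$. Fix $V_0\subset V$ with $s\le|V_0|\le n/2$, and let $\sigma_0$ be an ordering of $V_0$ computed from the induced subgraph $G[V_0]$, possibly using independent randomness. Outside an event of probability at most $8n^3e^{-\kappa^2m/4}$, the following holds: if $\sigma_0$ or its reverse is $d_0$-precise, then the output of Algorithm~\ref{alg:main} has error
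\[
\mathfrak D\le2n\Big(\frac{128s}{n}\Big)^{\frac1{1+\alpha}}.
\]
\end{theorem}

\begin{proof}
By reflection, it is enough to handle the case that $\sigma_0$ itself is $d_0$-precise, with an exceptional event of probability at most $4n^3e^{-\kappa^2m/4}$. Put $d_t=2^{-t/(1+\alpha)}d_0$. For $0\le t\le K$,
\[
|V_t|\,d_t^{1+\alpha}\ge s\,d_0^{1+\alpha}\ge4Mm\qquad\text{and}\qquad d_t/2\le d_{t+1}.
\]

Call $(t,i,j)$ \emph{fresh} if $0\le t\le K$ and $i,j$ are distinct vertices outside $V_{t-1}\cup V_t$, where $V_{-1}=\emptyset$. Every vote taken in Steps~2 and~3 comes from a fresh triple. The ordering $\sigma_t$ uses only the entries of $A$ inside $V_0$ and those between $V_{a-1}$ and $V_a$ for $1\le a\le t$. For a fresh triple, none of these entries joins $\{i,j\}$ to $V_t$, so Lemma~\ref{lem:vote} applies with $S=V_t$, $\tau=\sigma_t$ and $d=d_t$. There are at most $n^3$ triples. Hence, outside an event of probability at most $3n^3e^{-\kappa^2m/4}$, every fresh triple satisfies
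\begin{equation}\label{eq:good}
\sigma_t\text{ is $d_t$-precise and }U_j-U_i\ge d_t/4\quad\Longrightarrow\quad T_{\sigma_t}(i,j)>0.
\end{equation}

Assume \eqref{eq:good}. If $\sigma_t$ is $d_t$-precise, then $\sigma_{t+1}$ is $d_t/2$-precise by Lemma~\ref{lem:sort}, and so it is $d_{t+1}$-precise. By induction, $\sigma_t$ is $d_t$-precise for all $t\le K$. Step~3 uses only indices $t\ge K-4$. These satisfy $2^t>n/(128s)$, so
\[
d_t\le D:=(128s/n)^{1/(1+\alpha)}\le1 .
\]
By \eqref{eq:good} and Lemma~\ref{lem:sort} once more, the output $\sigma$ is $D/2$-precise.

It follows that $|\sigma(i)-\sigma_{true}(i)|$ is at most the number of $j\ne i$ with $|U_j-U_i|<D/2$. This number is stochastically dominated by a binomial variable with mean $nD\ge128s\ge3m$. By \eqref{eq:chernoff}, it is at most $2nD$ for every $i$, outside an event of probability at most $ne^{-m}\le n^3e^{-\kappa^2m/4}$.
\end{proof}

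\begin{corollary}\label{cor:main}
Take $m=\lceil\log(n)^{3/2}\rceil$ and $s=\lceil\log(n)^2\rceil$. Let $V_0$ be chosen independently of $(U,G)$, and let $\sigma_0$ be the output of a coarse algorithm run on $G[V_0]$. Suppose that, w.e.p., $s\le|V_0|\le n/2$ and $\sigma_0$ or its reverse is $d_0$-precise. Then w.e.p. the output of Algorithm~\ref{alg:main} has error
\[
\mathfrak D=O\Big(n^{\frac{\alpha}{1+\alpha}}\log(n)^{\frac2{1+\alpha}}\Big).
\]
In particular, under the hypotheses of \cite[Theorem 3.13]{JLS26}, we have $\mathfrak D=O(n^{\frac\alpha{1+\alpha}+2\delta})$ w.e.p. for every $\delta>0$.
\end{corollary}

\begin{proof}
Since $s/m\to\infty$, the conditions on $m$ and $s$ in Theorem~\ref{thm:main} hold for large $n$. Apply that theorem conditionally on $V_0$. For large $n$, its exceptional event has probability at most $n^{-\kappa^2\log(n)^{1/2}/8}$.

In \cite{JLS26}, the coarse algorithm is run on a set that contains each vertex independently with probability $n^{-c}$, for a constant $0<c<1/2$. By \eqref{eq:chernoff}, this set has between $s$ and $n/2$ vertices w.e.p. The coarse ordering is assumed there to be $n^{-\gamma}$-precise up to reversal, for some $\gamma>0$, and $n^{-\gamma}\le d_0$ for large $n$.
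\end{proof}

\begin{remark}
The parameters in Corollary~\ref{cor:main} depend only on $n$. If $\alpha,\rho,M$ are known, one may instead take $m$ and $s$ to be suitable constant multiples of $\log(n)$. Theorem~\ref{thm:main} then gives $\mathfrak D/n=O\big((\log(n)/n)^{1/(1+\alpha)}\big)$, with an exceptional event of probability at most $1/n$.
\end{remark}

\begin{thebibliography}{AFHN15}

\bibitem[AFHN15]{AFHN15}
M.~Ajtai, V.~Feldman, A.~Hassidim and J.~Nelson.
\newblock Sorting and selection with imprecise comparisons.
\newblock arXiv:1501.02911, 2015.

\bibitem[CGH$^+$15]{CGH15}
H.~Chuangpishit, M.~Ghandehari, M.~Hurshman, J.~Janssen and N.~Kalyaniwalla.
\newblock Linear embeddings of graphs and graph limits.
\newblock \emph{J. Combin. Theory Ser. B}, 113:162--184, 2015.

\bibitem[Hoe63]{Hoe63}
W.~Hoeffding.
\newblock Probability inequalities for sums of bounded random variables.
\newblock \emph{J. Amer. Statist. Assoc.}, 58:13--30, 1963.

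\bibitem[IGV24]{IGV24}
Y.~Issartel, C.~Giraud and N.~Verzelen.
\newblock Minimax optimal seriation in polynomial time.
\newblock arXiv:2405.08747, 2024.

\bibitem[JLS26]{JLS26}
J.~Janssen, N.~Lin and A.~Smith.
\newblock Convergence rates of ordering, testing and estimation procedures for graphons with fast boundary decay rates.
\newblock arXiv:2605.27172, 2026.

\bibitem[JS22]{JS22}
J.~Janssen and A.~Smith.
\newblock Reconstruction of line-embeddings of graphons.
\newblock \emph{Electron. J. Statist.}, 16(1):331--407, 2022.

\bibitem[MU05]{MU05}
M.~Mitzenmacher and E.~Upfal.
\newblock \emph{Probability and Computing}.
\newblock Cambridge University Press, 2005.

\bibitem[NS21]{NS21}
A.~Natik and A.~Smith.
\newblock Consistency of spectral seriation.
\newblock arXiv:2112.04408, 2021.

\end{thebibliography}

\end{document}
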